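# Regret Bounds for Risk-Sensitive Reinforcement Learning with Changing Risk Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that serves many users in one environment may face a different attitude to risk in every episode. We study tabular reinforcement learning with $S$ states, $A$ actions and $K$ episodes, where each episode has its own weighting of the quantiles of the return and the learner competes with the optimal policy for each. For any sequence of Lipschitz weightings fixed in advance, we obtain regret with leading term $\tilde O(\sqrt{SAK})$, which is optimal even for a single objective. The same rate holds for adaptively chosen risk-averse weightings. For adaptively chosen general weightings, $\sqrt K$ regret is impossible: at fixed horizon and Lipschitz constant, the minimax rate for large $K$ is $\tilde\Theta((SA)^{2/5}K^{3/5})$.

## 1 Introduction

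Risk-sensitive reinforcement learning evaluates a policy through the whole distribution of its return $Z^{(\pi)}$. Bastani, Ma, Shen and Xu [1] considered objectives of the form

$$\Phi(\pi)=\int_0^1F^\dagger_{Z^{(\pi)}}(u)\,dG(u),\tag{1}$$

where $F^\dagger$ is the quantile function and $G$ is an $L$-Lipschitz weighting function. Conditional value-at-risk (CVaR) is one example. For one fixed $G$ and episodes of length $T$, their main theorem gives regret $\tilde O(T^{3/2}LS^{3/2}\sqrt{AK})$.

We improve this bound and remove the requirement that $G$ stay fixed. A new weighting $G_k$ is revealed before episode $k$, and regret is measured against the best policy for $G_k$. Let $\Gamma\in[1,L]$ bound $uG_k'(u)$. One can always take $\Gamma=L$, and for concave (risk-averse) weightings one can take $\Gamma=1$. Our main result (Theorem 4.1) is that, for every sequence fixed in advance,

$$\mathrm{regret}=\tilde O\big(T\sqrt{L\Gamma SAK}+TLS^2A\big).$$

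For a constant sequence, the leading term is smaller than the bound of [1] by a factor of at least $S\sqrt T$. We also determine what happens when $G_k$ may depend on earlier episodes. The table gives the leading terms for large $K$, without logarithms.

| Weightings | Upper bound | Lower bound |
|---|---|---|
| Lipschitz, fixed in advance | $T\sqrt{L\Gamma SAK}$ | $T\sqrt{L\Gamma SAK}$ |
| Concave, adaptive | $T\sqrt{LSAK}$ | $T\sqrt{LSAK}$ |
| Lipschitz, adaptive | $TL(SA)^{2/5}K^{3/5}$ | $(SA)^{2/5}K^{3/5}$ |

There are two main difficulties. First, the weightings form an infinite-dimensional family. We handle this with a simulation lemma that holds simultaneously for all policies and all monotone losses of the return. It bounds the estimation error by *a quarter of the policy's suboptimality for that loss*, plus small terms.

Second, for general $G$ the empirically best policy can overfit. The simulation lemma implies that this error can be repaired by changing the policy only half of the time. We collect data only from the unchanged half, so the data used for the repair never influence exploration.

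**Related work.** For a fixed CVaR objective at level $\alpha$, with known reward laws and total return in $[0,1]$, Wang, Kallus and Sun [2] proved a lower bound of order $\sqrt{SAK/\alpha}$ and matched it under a density assumption. Chen [3] removed that assumption, with additional terms $(SATK^{1/4}+S^2AT)/\alpha$. Optimized certainty equivalents are treated in [4]. Chen, Zhang, Wang and Huang [5] cover general Lipschitz risk measures; their model-based bounds involve a log-covering number of order at least $S^2A$ in the tabular case. All of these works fix the objective.

The closest work on changing objectives is by Wu, Braverman and Yang [6]. For adversarial linear preferences over $d$ rewards, they obtain the rate $T\sqrt{\min\{d,S\}SAK}$. The first two rows of our table have no such dimension factor. We know of no earlier regret bound for changing objectives of the form (1).

We use several existing ideas: reward rounding and the CDF form of (1) from [1], total-variance arguments [7], bonuses of order $1/n$ [8, 9], chaining [10], multiplicative weights against best responses [11, 12], simulation from queues of stored samples [13], and online gradient descent [14]. The adaptive lower bound is in the spirit of lower bounds for adaptive data analysis [15, 16].

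## 2 Problem Formulation

**Markov decision process.** We use the model of [1]. There are $S$ states and $A$ actions, and an episode has $T$ steps. Action $a$ in state $s$ produces a reward in $[0,1]$ and, independently, a next state. Both laws depend only on $(s,a)$. They are unknown and otherwise arbitrary.

Policies may be randomized and history-dependent. A *mixture* draws one of its components at the start of the episode and follows it. This draw is part of the policy's randomness, so a mixture is itself a stochastic history-dependent policy.

**Risk-sensitive objectives.** Before episode $k$, the learner is shown an initial state distribution $D_k$ and a weighting $G_k$. These define $\Phi_k$ through (1). The learner then runs a policy $\pi_k$, and

$$\mathrm{regret}=\sum_{k=1}^K\Big(\sup_\pi\Phi_k(\pi)-\Phi_k(\pi_k)\Big).$$

The sequence $(D_k,G_k)$ may depend on the MDP. It is *oblivious* if it is fixed before the interaction, and *adaptive* if it may also depend on earlier episodes.

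**Assumptions.** Our only condition on the objectives is the following.

**Assumption 2.1.** Each $G_k$ is nondecreasing and $L$-Lipschitz, with $G_k(0)=0$, $G_k(1)=1$ and $uG_k'(u)\le\Gamma$ almost everywhere. The constants $1\le\Gamma\le L$ are known.

Our results are statistical. We assume that the finite-dimensional optimization problems below are solved exactly, and we make no claim about running time. Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 3 Optimal Risk-Sensitive Policies

This section reduces the problem to a finite one and describes optimal values for monotone losses. We fix an episode and drop the index $k$.

**Discretized MDP.** Fix an integer $100\le N\le K+100$, and put $\epsilon=1/N$ and $M=NT$. Replace every reward $r$ by $\lceil Nr\rceil$, and let $\bar Z\in\{0,\dots,M\}$ be the resulting return. From now on, policies see only rounded rewards. There are finitely many deterministic policies of this kind, and every policy is a mixture of them. For $x\in\{0,\dots,M-1\}$, define

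$$F^\pi(x)=\Pr\nolimits_\pi(\bar Z\le x),\qquad \Psi(F)=\frac1M\sum_xG(F(x)),\qquad\Psi^*=\min_\pi\Psi(F^\pi).$$

**Lemma 3.1.** (a) Running $\pi$ for one episode incurs regret at most $T(\Psi(F^\pi)-\Psi^*+\epsilon)$.

(b) If $F,F'\in[0,1]^M$ and $F\le(1+a)F'+a'$ coordinatewise, with $a,a'\ge0$, then $\Psi(F)\le\Psi(F')+\Gamma a+La'$.

*Proof.* For $Z\in[0,T]$ and $u\in(0,1]$, we have $F_Z^\dagger(u)=\int_0^T\mathbf 1\{F_Z(x)<u\}\,dx$. Fubini's theorem gives

$$\Phi=\int_0^T\big(1-G(F_Z(x))\big)\,dx.\tag{2}$$

So the value of $\bar Z/N$ is $T(1-\Psi(F^\pi))$. Also, $Z\le\bar Z/N\le Z+T\epsilon$. A policy that sees exact rewards can be simulated in the discretized MDP by resampling each reward given its rounded value. This proves (a).

For (b), extend $G$ by the value $1$ on $[1,\infty)$. Then $G((1+a)u)-G(u)\le\Gamma\log(1+a)$, and the Lipschitz property handles $a'$. ∎

**Draws.** Each step consists of two draws: first the reward, then the next state. A *source* $c$ is a state-action pair together with one of these two types. There are $2SA$ sources, and each has a law $P_c$ on at most $S+N$ outcomes.

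Let $c_h$ and $o_h$ be the source and outcome of draw $h\le2T$. Let $\mathcal F_h$ be generated by the initial state and $o_1,\dots,o_h$. Under a deterministic policy, $c_h$ is $\mathcal F_{h-1}$-measurable. We view an $\mathcal F_h$-measurable variable $U_h$ as a function of $o_h$ with the past held fixed. Its mean and variance under $P_{c_h}$ are written $P_hU_h$ and $\mathrm{Var}_h(U_h)$.

**Monotone losses.** A *loss* is a nonincreasing function $\ell:\{0,\dots,M\}\to[0,1]$. Put

$$J_\ell(\pi)=\mathbb E_\pi\ell(\bar Z),\qquad J_\ell^*=\min_\pi J_\ell(\pi),\qquad\Delta_\ell(\pi)=J_\ell(\pi)-J_\ell^*.$$

We identify a nonnegative vector $q$ of total mass at most one with the loss $z\mapsto\sum_{x\ge z}q(x)$. Then $J_q(\pi)=\langle q,F^\pi\rangle$.

Let $V_h^\ell$ be the smallest expected loss achievable after draw $h$. By dynamic programming, as a function of $o_h$ it is determined by $\ell$, $h$, $c_h$ and the reward accumulated so far. Under any deterministic policy $\pi$, it is a submartingale with

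$$V_{2T}^\ell=\ell(\bar Z),\qquad\mathbb E_\pi\sum_h(P_hV_h^\ell-V_{h-1}^\ell)=\Delta_\ell(\pi).\tag{3}$$

## 4 Upper Confidence Bound Algorithm

Fix $\delta\in(0,1]$. For a sufficiently large absolute constant $C_0$, set

$$\Lambda=\log\frac{4SATK}{\delta},\qquad N=100+\Big\lfloor\Lambda^{-2}\sqrt{\tfrac{\Gamma K}{LSA}}\Big\rfloor,\qquad\kappa=C_0(S+N)\Lambda^3,\qquad\lambda=600L.$$

Each source has a *training* list and a *holdout* list of outcomes. Let $n_c$ be the length of the training list at the start of the episode. Let $\hat P_c$ be its empirical law, chosen arbitrarily if $n_c=0$. Hats denote quantities computed in this empirical model.

**Bonus.** Define

$$\beta_h=\frac\kappa{n_{c_h}},\qquad B=\min\Big\{1,\sum_{h\le2T}\beta_h\Big\},\qquad b(\pi)=\mathbb E_\pi B.$$

Draw $h$ is *safe* if $\beta_1+\dots+\beta_h<1$. Let $\tau$ be the number of safe draws, which is a stopping time. A safe draw has $n_{c_h}>\kappa$, and

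$$\sum_{h\le\tau}\beta_h\le B,\qquad\mathbf 1\{\tau<2T\}\le B,\qquad B\ge1/K.\tag{4}$$

The last inequality holds because $n_c\le KT$. To *record* an episode means to append its first $\min\{\tau+1,2T\}$ outcomes to the lists of their sources.

**Optimistic policies.** The *reference policy* $\pi^0$ attains

$$O=\min_\pi\big[\Psi(\hat F^\pi)-\lambda\hat b(\pi)\big].\tag{5}$$

An *$\omega$-response* to a loss $\ell$ is a minimizer of $\hat J_\ell-\omega\hat b$. For each probability vector $q$, fix a deterministic $12$-response $\rho_q$.

**Algorithm 1.** In each episode:

1. Observe $(D_k,G_k)$, compute $\pi^0$, and mark all holdout entries unread.
2. For $i=1,2,\dots$, do the following.
   - Let $q_i(x)\propto\exp(\epsilon\sum_{i'<i}g_{i'}(x))$ and $\sigma_i=\frac12\pi^0+\frac12\rho_{q_i}$.
   - Simulate the safe draws of one episode of $\sigma_i$. Use the first unread holdout entry of the relevant source for each draw. Let $B_i$ be the resulting value of $B$.
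   - Let $Y_i(x)=\mathbf 1\{\tau=2T,\ \bar Z\le x\}$ and $g_i(x)=Y_i(x)-(1+8\epsilon)\hat F^{\pi^0}(x)$.
   - Stop at the first $i=m$ with $B_1+\dots+B_m\ge\kappa/4$.
3. Let $\bar\rho=\frac1m\sum_{i\le m}\rho_{q_i}$. If a holdout list ran out in step 2, let $\bar\rho=\pi^0$ instead.
4. Run $\pi_k=\frac12\pi^0+\frac12\bar\rho$. If the first component is drawn, record the episode in the training lists or in the holdout lists according to a fair coin. Otherwise record nothing.

**Theoretical guarantees.** Our main result is the following.

**Theorem 4.1.** For every oblivious sequence, with probability at least $1-\delta$, Algorithm 1 satisfies

$$\mathrm{regret}\le CT\big(\Lambda^2\sqrt{L\Gamma SAK}+\Lambda^4LS^2A\big).$$

Together with the trivial bound $TK$, this implies the bound of [1] up to logarithms for every $K$. For risk-averse weightings, no correction is needed and the sequence may be adaptive.

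**Theorem 4.2.** Suppose every $G_k$ is concave, and take $\Gamma=1$. Run $\pi^0$ in every episode and record it for training. For every adaptive sequence, with probability at least $1-\delta$,

$$\mathrm{regret}\le CT\big(\Lambda^2\sqrt{LSAK}+\Lambda^4LS^2A\big).$$

**Theorem 4.3.** There is an algorithm such that, for every adaptive sequence,

$$\mathbb E[\mathrm{regret}]=\tilde O\Big(TL\big[(SA)^{2/5}K^{3/5}+S^{3/4}\sqrt{AK}+S^2A\big]\Big).$$

The first term dominates once $K\ge S^{7/2}A$. The next theorem gives the lower bounds.

**Theorem 4.4.** Let $T,A\ge2$ and $S\ge7$, and fix any algorithm.

(a) If $1\le\Gamma\le L$ and $K\ge L\Gamma SA$, some MDP and some constant sequence give $\mathbb E[\mathrm{regret}]\ge T\sqrt{L\Gamma SAK}/C$. For $\Gamma=1$, the weighting is concave.

(b) If $K\ge CSA^6$, some MDP and some adaptive sequence with $L=\Gamma=2$ give $\mathbb E[\mathrm{regret}]\ge(SA)^{2/5}K^{3/5}/C$.

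Part (b) may seem to conflict with the proof in [1], which is uniform in $G$. However, Lemma 5.3 of [1] fails for general reward-dependent policies. Rewards uniform on the even and on the odd multiples of $1/(2d)$ in $[0,1)$ have CDFs within $1/d$. Yet a policy that reads the parity can earn a second reward of $0$ in one case and $1$ in the other. Our proofs do not use that lemma.

Theorems 4.2, 4.3 and 4.4 are proved in Appendices B, C and D.

## 5 Proof of Theorem 4.1

The proof has three steps. We first prove the uniform simulation lemma (Lemma 5.3). We then deduce that (5) is optimistic, with a margin proportional to the bonus (Lemma 5.6). Finally, we show that the corrected policy nearly achieves the distribution predicted for $\pi^0$ (Lemma 5.7). Omitted proofs are in Appendix A.

We begin with a bound on total variance.

**Lemma 5.1.** Fix a deterministic policy. If $U$ is adapted, $|U_h|\le a$, and $\tau'\le 2T$ is a stopping time, then

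$$\mathbb E\sum_{h\le\tau'}\mathrm{Var}_h(U_h)\le\mathbb EU_{\tau'}^2+2a\,\mathbb E\sum_{h\le\tau'}|P_hU_h-U_{h-1}|.$$

*Proof.* Sum the inequality $\mathrm{Var}_h(U_h)\le P_hU_h^2-U_{h-1}^2+2a|P_hU_h-U_{h-1}|$ and take expectations. ∎

Let $p=\lceil\log_2K\rceil$. For a loss $\ell$, put $\ell_{-1}=0$ and $\ell_j=2^{-j}\lfloor2^j\ell\rfloor$ for $0\le j\le p$. Let $\mathcal V_{c,j}$ be the set of all functions $o_h\mapsto V_h^{\ell_j}-V_h^{\ell_{j-1}}$ with $c_h=c$. These functions take values in $[0,2^{-j}]$ and do not depend on the data. Write $d_H^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$.

Let $\mathcal E$ be the following event. For every source $c$ and every $1\le n\le KT$, the empirical law $\hat P$ of the first $n$ training outcomes and the true law $P=P_c$ satisfy

$$d_H^2(\hat P,P)\le\frac\kappa{18n},\qquad P(o)\le2\hat P(o)+\frac{2\kappa}{(S+N)n}\quad\text{for all }o,\tag{6}$$

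$$|(\hat P-P)f|\le\frac{2^j\epsilon\,\mathrm{Var}_P(f)}{10(p+1)}+\frac\kappa{(p+1)n}\quad\text{for all }0\le j\le p,\ f\in\mathcal V_{c,j}.\tag{7}$$

**Lemma 5.2.** $\Pr(\mathcal E)\ge1-\delta/4$.

The next lemma is the key estimate.

**Lemma 5.3.** On $\mathcal E$, in every episode, for every initial distribution, policy $\pi$ and loss $\ell$,

$$|\hat J_\ell(\pi)-J_\ell(\pi)|\le\tfrac14\Delta_\ell(\pi)+\epsilon J_\ell(\pi)+6b(\pi).$$

*Proof.* The right side is linear in mixtures, so we may assume that $\pi$ is deterministic. Suppose first that $\ell=\ell_p$. Let $W_h$ be the expected loss of $\pi$ after draw $h$ in the empirical model, so that $W_{h-1}=\hat P_hW_h$. Put

$$e=\mathbb E\sum_{h\le\tau}|(\hat P_h-P_h)W_h|.$$

Telescoping gives $|\mathbb EW_\tau-\hat J|\le e$. Since $W_\tau=\ell(\bar Z)$ when $\tau=2T$, (4) gives $|\hat J-J|\le e+b$. To bound $e$, we split $W=V^\ell+U$.

**First term.** Write $V^\ell=\sum_{j=0}^pf^j$, where $f^j=V^{\ell_j}-V^{\ell_{j-1}}$. By (3), the expected total absolute drift of $f^j$ is at most $\Delta_{\ell_j}+\Delta_{\ell_{j-1}}\le2J$. Also, $\mathbb E(f^j_{2T})^2\le2^{-j}J$. Lemma 5.1 therefore gives

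$$\mathbb E\sum_{h\le2T}\mathrm{Var}_h(f_h^j)\le5\cdot2^{-j}J.$$

This cancels the factor $2^j$ in (7). Summing over $j$ and using (4),

$$\mathbb E\sum_{h\le\tau}|(\hat P_h-P_h)V_h^\ell|\le\epsilon J/2+b.$$

**Second term.** We have $|U|\le1$ and $U_{2T}=0$. Up to time $\tau$, the expected total absolute drift of $U$ is at most $e+\Delta$. By Lemma 5.1,

$$\mathbb E\sum_{h\le\tau}\mathrm{Var}_h(U_h)\le b+2e+2\Delta.$$

Apply the identity $\hat P-P=2\sqrt P(\sqrt{\hat P}-\sqrt P)+(\sqrt{\hat P}-\sqrt P)^2$ to $U_h-P_hU_h$. Cauchy–Schwarz and (6) give

$$|(\hat P_h-P_h)U_h|\le2d_H\sqrt{\mathrm{Var}_h(U_h)}+2d_H^2\le\tfrac1{16}\mathrm{Var}_h(U_h)+\beta_h.$$

**Combining the terms.** We obtain $e\le\epsilon J/2+2b+(b+2e+2\Delta)/16$. Hence $e\le\epsilon J+3b+\Delta/7$, and $|\hat J-J|\le\epsilon J+4b+\Delta/7$.

For general $\ell$, replacing $\ell$ by $\ell_p$ changes each of $\hat J-J$ and $\Delta$ by at most $1/K\le b$, and does not increase $J$. ∎

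**Lemma 5.4.** On $\mathcal E$, every policy satisfies $b(\pi)/2\le\hat b(\pi)\le2b(\pi)$.

We next collect properties of responses. Part (d) shows that changing half of a policy suffices to repair its estimation error for a given loss.

**Lemma 5.5.** On $\mathcal E$, let $\rho$ be an $\omega$-response to $\ell$, with $\omega\ge12$. Omitting the subscript $\ell$:

(a) $\hat J(\rho)\le(1+\epsilon)J^*+\omega\hat b(\rho)$.

(b) $\Delta(\rho)\le4\epsilon J^*+5\omega b(\rho)$.

(c) $J(\rho)\le(1+3\epsilon)\hat J(\rho)+2\omega b(\rho)$.

(d) If $\omega=12$, then for every $\pi$ the mixture $\sigma=\frac12\pi+\frac12\rho$ satisfies $J(\sigma)\le(1+4\epsilon)\hat J(\pi)+60b(\sigma)$.

*Proof.* By Lemmas 5.3 and 5.4, a policy with $\Delta=0$ has $\hat J-\omega\hat b\le(1+\epsilon)J^*$. This proves (a).

Applying Lemma 5.3 to $\rho$ and using (a) gives $(\frac34-\epsilon)\Delta\le2\epsilon J^*+(2\omega+6)b$, which implies (b). Substituting (b) into Lemma 5.3 gives $J-\hat J\le2\epsilon J+\frac74\omega b$, which implies (c).

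For (d), put $y=J^*+\Delta(\pi)/2$. Lemma 5.3 gives $(1-\epsilon)y\le\hat J(\pi)+6b(\pi)$, and (b) gives $J(\sigma)\le(1+2\epsilon)y+30b(\rho)$. Combining the two proves the claim. ∎

**Lemma 5.6.** On $\mathcal E$, every policy $\pi$ satisfies $O\le\Psi(F^\pi)+\Gamma\epsilon-147Lb(\pi)$.

*Proof.* Consider mixtures $\sigma=\frac12\pi+\frac12\pi'$. Given a probability vector $q$, choose $\pi'$ optimal for $J_q$. Then $J_q(\sigma)+\Delta_q(\sigma)=J_q(\pi)$, so Lemma 5.3 gives

$$\langle q,\hat F^\sigma-(1+\epsilon)F^\pi\rangle-6b(\sigma)\le0.$$

The left side is affine in $q$ and in $\pi'$. By the minimax theorem, one mixture $\pi'$ satisfies this for all $q$. That is, $\hat F^\sigma\le(1+\epsilon)F^\pi+6b(\sigma)$ coordinatewise. Lemmas 3.1(b) and 5.4 now give

$$O\le\Psi(F^\pi)+\Gamma\epsilon-(\lambda/2-6L)b(\sigma).$$

Finally, $b(\sigma)\ge b(\pi)/2$. ∎

Obliviousness is used only in the next lemma.

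**Lemma 5.7.** For an oblivious sequence, on $\mathcal E$ and outside an event of probability $\delta/2$, every episode of Algorithm 1 satisfies

$$F^{\pi_k}\le(1+10\epsilon)\hat F^{\pi^0}+65b(\pi_k)\quad\text{coordinatewise}.$$

**Lemma 5.8.** Suppose that in each episode $k$, with probability at least $1/4$, a policy $\pi_k'$ chosen before the episode is run and recorded for training. Then, with probability at least $1-\delta/4$, we have $\sum_kb_k(\pi_k')\le C\kappa SA\Lambda$.

**Final proof.** Assume that all the events above hold, which has probability at least $1-\delta$. Fix an episode and put $X=\Psi(F^{\pi_k})-O+\Gamma\epsilon$. Applying Lemma 5.6 to an optimal policy and to $\pi_k$ gives

$$\Psi(F^{\pi_k})-\Psi^*\le X,\qquad147Lb(\pi_k)\le X.$$

By Lemmas 5.7 and 3.1(b),

$$X\le\lambda\hat b(\pi^0)+11\Gamma\epsilon+65Lb(\pi_k)\le\lambda\hat b(\pi^0)+11\Gamma\epsilon+X/2.$$

Thus $X\le4\lambda b(\pi^0)+22\Gamma\epsilon$. Summing over episodes with Lemmas 3.1(a) and 5.8,

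$$\mathrm{regret}\le CT\big(\Gamma K/N+L(S+N)SA\Lambda^4\big).$$

Substituting the value of $N$ proves the theorem. ∎

## 6 Conclusion

Changing the risk preference in every episode does not increase the leading-order minimax regret, up to logarithms, if the preferences are oblivious or risk-averse. Without either condition, the exponent of $K$ rises from $1/2$ to $3/5$. We leave open the optimal dependence on $T$ and $L$ in that last case, the necessity of the $S^2A$ term, and efficient implementation.

## Appendix A: Proof of Lemmas for Section 5

We realize each training list and each holdout list as a prefix of its own infinite i.i.d. sequence, called a *tape*. Unrecorded draws use separate randomness. This gives the correct law, because whether a draw is recorded is decided before its outcome is seen.

We also use a standard consequence of Ville's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$. Let $X_i\in[0,1]$ be adapted, with conditional means $\bar X_i$, and let $0<\gamma\le1$. Each of the following holds for all $m$ simultaneously with probability at least $1-\delta'$:

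$$(1-\gamma)\sum_{i\le m}\bar X_i\le\sum_{i\le m}X_i+\frac{\log(1/\delta')}\gamma,\qquad\sum_{i\le m}X_i\le(1+\gamma)\sum_{i\le m}\bar X_i+\frac{\log(1/\delta')}\gamma.\tag{8}$$

### A.1 Proof of Lemma 5.2

The method of types [17, Theorem 11.2.1] gives $\Pr(\mathrm{KL}(\hat P\|P)>t)\le(n+1)^{S+N}e^{-nt}$. Since $d_H^2\le\mathrm{KL}$, this controls the first part of (6). By the multiplicative Chernoff bound, the second part fails at a given outcome with probability at most $e^{-\kappa/(4(S+N))}$.

For (7), the function $\ell_j$ determines $\ell_{j-1}$. It is itself determined by $2^j$ level sets, each an initial segment of $\{0,\dots,M\}$. Hence

$$|\mathcal V_{c,j}|\le2T(M+1)(M+2)^{2^j}\le e^{C2^j\Lambda}.$$

Put $\gamma=2^j\epsilon/(10(p+1))$. Then $\gamma|f-Pf|\le1$, so $Pe^{\pm\gamma(f-Pf)}\le e^{\gamma^2\mathrm{Var}_P(f)}$. A given inequality in (7) therefore fails with probability at most

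$$2\exp\Big(-\frac{2^j\kappa}{10N(p+1)^2}\Big).$$

Since $p+1\le3\Lambda$, a union bound proves the lemma when $C_0$ is large. ∎

### A.2 Proof of Lemma 5.4

We may assume that $\pi$ is deterministic. Let $\mathbb P$ and $\hat{\mathbb P}$ be the laws of the history stopped at $\tau$ in the two models. Telescope $\sqrt{\mathbb P\hat{\mathbb P}}$ over the internal nodes $v$ of the stopped history tree, and let $c(v)$ be the source drawn at $v$. By (4) and (6),

$$d_H^2(\mathbb P,\hat{\mathbb P})=\sum_v\sqrt{\mathbb P(v)\hat{\mathbb P}(v)}\;d_H^2(P_{c(v)},\hat P_{c(v)})\le\frac{b+\hat b}{36}.$$

The variable $B\in[0,1]$ is determined by the stopped history. The triangle inequality in $\ell_2$ thus gives $(\sqrt b-\sqrt{\hat b})^2\le(b+\hat b)/36$. This is impossible if one of $b,\hat b$ exceeds twice the other. ∎

### A.3 Proof of Lemma 5.7

**The holdout lists are long enough.** Fix a source $c$. Let $X_k$ be the number of its outcomes recorded in episode $k$. Let $s_k=1$ if they go to training and $s_k=-1$ if they go to holdout. This sign is a fair coin given the past and the trajectory. So $\exp\sum_k(\gamma s_kX_k-\gamma^2X_k^2/2)$ is a supermartingale for every $\gamma$.

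Fix an integer $n\in(\kappa,KT]$ and take $\gamma=\kappa/(8n)$. Suppose that at some time the training list has length $n$ and the holdout list has length below $n/2$. Every earlier $X_k$ is at most $n/\kappa+1\le2n/\kappa$, so $\sum X_k^2\le3n^2/\kappa$. The exponent is then at least $5\kappa/128$.

By Ville's inequality and a union bound, outside an event of probability $\delta/4$, every source with $n_c>\kappa$ always has at least $n_c/2$ holdout entries. Step 2 reads only such sources. It reads at most $(n_c/\kappa)\sum_{i\le m}B_i\le n_c/2$ entries of each. So it suffices to analyze the version of step 2 that reads the infinite holdout tapes.

**Independence.** The sequence is oblivious, and training episodes run only $\pi^0$. By induction, the training lists, reference policies and responses in all episodes are determined by randomness independent of the holdout tapes. The same is true of $\mathcal E$. Condition on that randomness, assume $\mathcal E$, and fix $k$. The simulated episodes in step 2 are then fresh stopped episodes of the true MDP.

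**The correction.** Write $F^+=\hat F^{\pi^0}$, $\theta=1+8\epsilon$ and $b_i=b(\sigma_i)$. Let $\mathbb E_i$ condition on the earlier simulations. By (4),

$$F^{\sigma_i}-b_i\le\mathbb E_iY_i\le F^{\sigma_i}.$$

Since $g_i^2\le Y_i+\theta^2F^+$, Lemma 5.5(d) gives

$$\mathbb E_i\langle q_i,e^{\epsilon g_i}\rangle\le1+\epsilon\big[(1+\epsilon)J_{q_i}(\sigma_i)-(\theta-\epsilon\theta^2)\hat J_{q_i}(\pi^0)\big]\le1+61\epsilon b_i.$$

Here we used $(1+\epsilon)(1+4\epsilon)\le\theta-\epsilon\theta^2$. By the definition of $q_i$, it follows that

$$\frac1M\sum_x\exp\Big(\epsilon\sum_{i'\le i}\big(g_{i'}(x)-61b_{i'}\big)\Big)$$

is a supermartingale.

Put $\delta'=\delta/(12K)$ and $t=N\log(M/\delta')\le\kappa/16$. By Ville's inequality and (8), with probability at least $1-3\delta'$, the following hold for all $x$, with sums over $i\le m$:

$$\sum g_i(x)\le61\sum b_i+t,$$

$$(1-\epsilon)\sum\big(F^{\sigma_i}(x)-b_i\big)\le\sum Y_i(x)+t,$$

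$$\kappa/4\le\sum B_i\le2\sum b_i+t.$$

The third inequality gives $t\le\sum b_i$. Since $\pi_k=\frac1m\sum\sigma_i$, the first two then give

$$(1-\epsilon)\big(F^{\pi_k}-b(\pi_k)\big)\le\theta F^++63b(\pi_k).$$

This implies the claimed inequality because $\epsilon\le1/100$. A union bound over $k$ completes the proof. ∎

### A.4 Proof of Lemma 5.8

Suppose a training episode records $X_c$ outcomes from source $c$. The recorded draws include the first unsafe draw, if there is one. Therefore

$$B\le\sum_{c:X_c>0}\min\{1,\kappa X_c/n_c\}\le2\kappa\sum_{c:X_c>0}\frac{X_c}{n_c+X_c}.$$

For each source, these fractions sum over episodes to at most $1+\log(KT)\le\Lambda$. So the total of $B$ over training episodes is at most $4\kappa SA\Lambda$. Now apply the first inequality of (8), with $\gamma=1/2$, to $B\cdot\mathbf 1\{\text{training}\}$. ∎

## Appendix B: Proof of Theorem 4.2

Work on $\mathcal E$ and put $F^+=\hat F^{\pi^0}$. Let $g(x)\in[0,L]$ be a supergradient of $G$ at $F^+(x)$, and let $q=g/(ML)$. Concavity gives

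$$\Psi(F)\le\Psi(F^+)+L\langle q,F-F^+\rangle\quad\text{for all }F\in[0,1]^M.\tag{9}$$

Taking $F=0$ shows that $L\hat J_q(\pi^0)\le1$. Taking $F=\hat F^\pi$ and using (5) shows that $\pi^0$ is a $600$-response to $q$. Now (9), Lemma 5.5(c) and Lemma 5.6 give

$$\Psi(F^{\pi^0})\le\Psi(F^+)+3\epsilon+1200Lb(\pi^0)\le\Psi^*+4\epsilon+2400Lb(\pi^0).$$

Sum over episodes using Lemmas 3.1(a) and 5.8, as before. None of the lemmas used here requires obliviousness. ∎

## Appendix C: Proof of Theorem 4.3

Take $\delta=1/K$ and $N=100+\lfloor(K/(SA))^{2/5}\rfloor$, and define $\kappa$ and $\lambda$ as before. Record every episode for training. We replace the holdout correction by a second model $Q$, which is trained online to predict the return distributions of the policies actually played.

**Step 1: The second model.** A source starts its first *epoch* at the first episode with $n_c>\kappa$. It starts a new epoch whenever its count has doubled. Let $n$ and $\check P$ be its count and empirical law at the start of the epoch. Define

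$$\mu(o)=\check P(o)+\frac\kappa{(S+N)n},\qquad\|y\|_\mu^2=\sum_o\frac{y(o)^2}{\mu(o)},\qquad\mathcal Q=\{\text{probability vectors }Q\le2\mu\}.$$

Initialize $Q_c=\check P$ at the start of the epoch. Before the first epoch, $Q_c$ is arbitrary.

Call the epoch *regular* if $\check P$ satisfies (6). In that case $P_c\in\mathcal Q$ and $\|P_c-\check P\|_\mu^2\le6d_H^2(P_c,\check P)\le\kappa/n$.

Let $\pi$ be the deterministic component drawn in an episode. Let $W_h^x$ be the probability of $\{\bar Z\le x\}$ after draw $h$, under $\pi$ and $Q$. For a safe draw, put

$$v_{h,x}=\min_t\sum_o\mu(o)(W_h^x(o)-t)^2,\qquad\phi_{h,x}=\frac{W_h^x-t}{\sqrt{v_{h,x}}},$$

where $t$ is the minimizer, and $\phi_{h,x}=0$ if $v_{h,x}=0$. After the episode, replace $Q_c$ by the $\|\cdot\|_\mu$-projection of $Q_c-\gamma\nabla$ onto $\mathcal Q$, where

$$\gamma=\frac{\sqrt\kappa}n,\qquad\nabla=\sum_{h\le\tau:\,c_h=c}\frac1M\sum_x\big(Q_c\phi_{h,x}-\phi_{h,x}(o_h)\big)\,(\mu\odot\phi_{h,x}),$$

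and $\odot$ is the pointwise product.

**Step 2: Cumulative one-step error.** Put $a_{h,x}=(Q_{c_h}-P_{c_h})\phi_{h,x}$ and $\alpha_h=\frac1M\sum_xa_{h,x}^2$. Consider one episode in a regular epoch of $c$. Let $X\le2n/\kappa$ be the number of safe draws from $c$. Sums in this step are over those draws.

We have $Q_c\phi-\phi(o_h)=a_{h,x}+(P_c\phi-\phi(o_h))$. The second part is a martingale difference with variance at most $2$, because $P_c\le2\mu$. Also, $\|\mu\odot\phi\|_\mu\le1$. Conditionally on the past, it follows that

$$\mathbb E\langle Q_c-P_c,\nabla\rangle_\mu=\mathbb E\sum\alpha_h,\qquad\mathbb E\|\nabla\|_\mu^2\le\frac{4n}\kappa\,\mathbb E\sum\alpha_h+4\,\mathbb EX.$$

Since $4\gamma n/\kappa\le1$, the updated vector $Q_c'$ satisfies

$$\mathbb E\|Q_c'-P_c\|_\mu^2\le\|Q_c-P_c\|_\mu^2-\gamma\,\mathbb E\sum\alpha_h+4\gamma^2\,\mathbb EX.$$

An epoch contains at most $2n$ safe draws from $c$. Telescoping bounds its expected total of $\alpha_h$ by $\kappa/(n\gamma)+8\gamma n=9\sqrt\kappa$.

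Let $\bar\alpha_k$ be the conditional expectation of $\sum_{h\le\tau}\alpha_h$ in episode $k$, counting only sources in regular epochs. There are $O(SA\Lambda)$ epochs, so

$$\mathbb E\sum_k\bar\alpha_k\le C\sqrt\kappa\,SA\Lambda.\tag{10}$$

**Step 3: Prediction error.** On $\mathcal E$, all epochs are regular. Fix a deterministic $\pi$ and put $e_x=\mathbb E_\pi\sum_{h\le\tau}|(Q_h-P_h)W_h^x|$. As in Lemma 5.3, the CDF $F_Q^\pi$ predicted by $Q$ satisfies

$$|F_Q^\pi(x)-F^\pi(x)|\le\min\{1,e_x\}+b(\pi).$$

From $\check P\le2P+2(\sqrt{\check P}-\sqrt P)^2$ and $n_c<2n$, we get $v_{h,x}\le2\mathrm{Var}_h(W_h^x)+4\beta_h$. Lemma 5.1 and Cauchy–Schwarz then give

$$e_x^2\le(6+4e_x)\,\mathbb E_\pi\sum_{h\le\tau}a_{h,x}^2.$$

Hence $\min\{1,e_x\}^2\le10\,\mathbb E_\pi\sum_{h\le\tau}a_{h,x}^2$. Writing $\|y\|_1=\frac1M\sum_x|y(x)|$, we conclude that

$$\|F_Q^\pi-F^\pi\|_1\le\Big(10\,\mathbb E_\pi\sum_{h\le\tau}\alpha_h\Big)^{1/2}+b(\pi).\tag{11}$$

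**Step 4: Policy selection.** For deterministic $\pi$, consider the vectors $F\in[0,1]^M$ that satisfy

$$\langle q,F\rangle\le(1+3\epsilon)\hat J_q(\pi)+48\hat b(\pi)\quad\text{for every }q\text{ with }\rho_q=\pi.$$

Let $\tilde F^\pi$ be a point of this set nearest to $F_Q^\pi$ in $\|\cdot\|_1$. On $\mathcal E$, the set contains $F^\pi$ by Lemmas 5.4 and 5.5(c). Therefore $\|\tilde F^\pi-F^\pi\|_1\le2\|F_Q^\pi-F^\pi\|_1$.

Extend $\tilde F$ linearly to mixtures. The algorithm plays a minimizer $\pi_k$ of $\Psi(\tilde F^\pi)-\lambda\hat b(\pi)$.

Let $\pi^*$ attain $\Psi^*$. For every probability vector $q$, Lemma 5.5(a) gives

$$\langle q,\tilde F^{\rho_q}\rangle\le(1+5\epsilon)\langle q,F^{\pi^*}\rangle+61\hat b(\rho_q).$$

By the minimax theorem, some mixture $\sigma$ satisfies $\tilde F^\sigma\le(1+5\epsilon)F^{\pi^*}+61\hat b(\sigma)$. So the minimum attained by $\pi_k$ is at most $\Psi^*+5\Gamma\epsilon$. With (11) and Jensen's inequality, this gives

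$$\Psi(F^{\pi_k})-\Psi^*\le CL\big(\epsilon+b(\pi_k)+\sqrt{\bar\alpha_k}\big).$$

By (10) and Lemma 5.8,

$$\mathbb E[\mathrm{regret}]\le CTL\Big(K/N+\kappa SA\Lambda+\sqrt{K\sqrt\kappa\,SA\Lambda}\Big).$$

Substituting $N$ and $\kappa$ proves the theorem. ∎

## Appendix D: Proof of Theorem 4.4

Notation introduced in this appendix is local to it.

### D.1 Proof of part (a)

This is the standard bandit argument, used for CVaR in [2]. Put

$$p=\frac{\max\{1,\Gamma/2\}-1/2}L,\qquad G(u)=\min\{1,\max\{0,L(u-p)+\tfrac12\}\}.$$

Assumption 2.1 holds, and $\Gamma/(4L)\le p\le\min\{1/2,\Gamma/L\}$. For $\Gamma=1$, we have $G(u)=\min\{1,Lu\}$, which is concave.

The initial state is uniform over $S_0=S-2$ states. The first action leads to one of two absorbing states, giving return $0$ or $T-1$. At each initial state, one uniformly chosen action has failure probability $p-\Delta$, and the others have failure probability $p$. Here

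$$\Delta=\tfrac18\sqrt{pS_0A/K}\le\min\{1/(2L),\,p/2\}.$$

On this range, $\Phi$ is affine in the failure probability, with slope $-(T-1)L$.

Fix an initial state, and compare with the model in which that state has no better action. Averaged over the better action, the KL divergence from the comparison model is at most $\frac K{S_0A}\cdot\frac{4\Delta^2}p=\frac1{16}$. By Pinsker's inequality, the average probability of choosing the better action is at most $1/A+1/4\le3/4$. The expected regret is therefore at least $(T-1)L\Delta K/4$. ∎

### D.2 Proof of part (b)

The weighting will ask the learner to follow a prescribed pattern of actions and to hit a prescribed probability almost exactly. The pattern is slightly correlated with the learner's estimation error, with an unknown sign, so the learner cannot reliably do both.

Let $S_0=S-6$ and $R=\lfloor(K/(S_0A))^{1/5}\rfloor$. By hypothesis, $R\ge A$ and $R$ exceeds a large absolute constant. Set

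$$d=R^2,\quad\zeta=\frac{R^{-3/2}}{100},\quad\gamma=\frac{R^{-1/2}}{100},\quad w=\frac{\zeta\gamma}{32},\quad\eta=\frac1{200},\quad\nu=\frac\eta{6d}.$$

**Step 1: The MDP.** There are $S_0$ initial states, five second-step states $z,e_1,\dots,e_4$, and an absorbing state with zero reward that is entered after step two.

Each initial state-action pair $c=(s,a)$ has an independent uniform parameter $\theta_c\in\{\pm1\}^d$. It produces a label $(j,v)\in[d]\times\{\pm1\}$ with probability $(1+v\zeta\theta_{c,j})/(2d)$. The reward is $3\nu i$, where $i=2(j-1)+(1-v)/2$.

Number the actions $1,\dots,A$ and put $y_a=a/A$. The cumulative probabilities of moving to $z,e_1,\dots,e_4$ are

$$\frac12,\qquad\frac58+\frac{y_a}{32},\qquad\frac68+\frac{y_a^2}{32},\qquad\frac78-\frac{y_a+y_a^2}{32},\qquad1.$$

State $e_t$ pays $(t+3)/8$. At $z$, action $1$ pays a uniform element of $\{0,2\nu,1/8,3/8\}$. Every other action pays a uniform element of $\{\nu,2/8\}$. Up to $O(\nu\zeta)$, all policies have the same mean return.

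**Step 2: The weightings.** Given a target pair $c=(s,a^*)$ and a pattern $f\in\{\pm1\}^d$, start the episode at $s$ and use $G(u)=u-\psi(u)$. The function $\psi$ is a sum of tents with slopes $\pm1$ and disjoint interiors:

- For the label $(j,v)$ with index $i$, take $vf_j$ times the tent on $[i/(8d),(i+1)/(8d)]$.
- Add three positive tents of height $w$, centered at $5/16$, at $5/8+y_{a^*}/32$ and at $6/8+y_{a^*}^2/32$.

Then $G$ satisfies Assumption 2.1 with $L=\Gamma=2$. By (2), $\Phi=\mathbb EZ+\int\psi(F_Z(x))\,dx$.

For a given policy, let $p_a$ be the probability of first action $a$. Let $\pi_{a,j,v}$ be the probability of action $1$ at $z$, given $a$ and the label. Let $\xi$ be the overall probability of action $1$ given that $z$ is reached. Define the *agreement* of the policy by

$$U=\frac1d\sum_{a,j}p_af_j(\pi_{a,j,+}-\pi_{a,j,-})\le1.$$

We evaluate $\int\psi(F_Z)$ on three regions.

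1. On $[0,\eta)$, suppose first that $\zeta=0$. Each label then gives two intervals of length $\nu$ on which $\psi(F_Z)=vf_j\sum_ap_a\pi_{a,j,v}/(16d)$, and $\psi(F_Z)=0$ elsewhere. The two labels with the same $j$ always have total probability $1/d$, so restoring $\zeta$ changes $F_Z$ by at most $\zeta/(4d)$. This region contributes $\nu U/8+O(\nu\zeta)$.
2. The intervals $[t/8,t/8+\eta)$ for $1\le t\le7$ together contribute between $0$ and $7\eta w=0.035w$.
3. On the remaining gaps in $[0,1)$, each of length $0.12$, the CDF is constant. Only three gaps can contribute. Their CDF values are $1/4+\xi/8$, $5/8+\mathbb Ey_a/32$ and $6/8+\mathbb Ey_a^2/32$, and each can meet only its corresponding tent of height $w$.

Consider the policy that plays $a^*$ and then chooses action $1$ exactly when $v=f_j$. It has $U=1$ and $|\xi-1/2|\le\zeta/2$. Mixing in a constant second action with weight at most $\zeta$ makes it hit all three tent centers, while keeping $U\ge1-\zeta$.

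Call a policy *good* if $U\ge0.9$ and its three CDF values are within $w/2$ of the tent centers. Since $\nu/80>w$, a policy that is not good has regret at least

$$0.06w-0.035w-O(\nu\zeta)\ge w/50.\tag{12}$$

A good policy has $\mathbb E(y_a-y_{a^*})^2\le48w$, so $1-p_{a^*}\le48wA^2\le0.1$. Put $g_j=p_{a^*}(\pi_{a^*,j,+}-\pi_{a^*,j,-})$ and $X=\frac1d\sum_j\theta_{c,j}g_j$. Then $\xi-\zeta X/2$ is determined by the policy and the parameters of the other pairs. Since a good policy has $|\xi-1/2|\le4w$, it satisfies

$$\frac1d\sum_jf_jg_j\ge0.8\qquad\text{and}\qquad X\in I,\tag{13}$$

where $I$ is an interval of length $16w/\zeta=\gamma/2$ determined by those same quantities.

**Step 3: The adaptive sequence.** Give each of the $S_0A$ target pairs $R$ phases of $R^4$ episodes. Any remaining episodes have nonnegative regret and can be ignored.

At the start of a phase for $c$, let $m_j$ be the posterior mean of $\theta_{c,j}$ given all past episodes, patterns and signs. Draw a uniform sign $\sigma$. Then draw the $f_j$ independently with

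$$\Pr(f_j=1\mid\theta,\sigma,\text{past})=\tfrac12\big(1+\sigma\gamma(\theta_{c,j}-m_j)\big).$$

Use the weighting for $(c,f)$ throughout the phase. Given the past signs, the likelihood factorizes over all coordinates $\theta_{c,j}$. So the posterior at the start of every phase is a product measure.

**Step 4: The sign is hard to detect.** Fix a phase. Let $\mathbb P_\pm$ be the laws given $\sigma=\pm1$, and let $\mathbb P_0$ be the law obtained by setting $\sigma=0$. Let $\mathcal I$ consist of:

- the past episodes, patterns and signs, and the current pattern $f$;
- the next $R^4$ labels of pair $c$, drawn in advance;
- the learner's random seed, all other parameters, and all other outcomes for the phase, also drawn in advance.

Every policy chosen during the phase is $\mathcal I$-measurable.

Under $\mathbb P_0$ and given $\mathcal I$, the $\theta_{c,j}$ are independent. Denote their means by $m_j'=m_j+\delta_j$. The likelihood ratio of $\mathbb P_\sigma$ to $\mathbb P_0$ on $\mathcal I$ is $\prod_j(1+\sigma\gamma f_j\delta_j)$.

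One label moves one posterior mean by at most $2\zeta$. Condition on the past and on the number $N_j$ of new labels with first coordinate $j$. The $\delta_j$ are then independent sums of martingale differences, with $\mathbb E\delta_j^2\le4\zeta^2N_j$. Since $f$ is uniform and independent under $\mathbb P_0$, the second moment of the likelihood ratio is

$$\mathbb E_0\prod_j(1+\gamma^2\delta_j^2)\le\exp(4\gamma^2\zeta^2R^4)=\exp(4\cdot10^{-8}).$$

Thus, on $\mathcal I$, each of $\mathbb P_\pm$ is within total variation distance $0.001$ of $\mathbb P_0$.

Next, revealing a pattern and its sign at the start of its phase moves each posterior mean by at most $\gamma$. Let $n_c$ be the total number of plays of $c$ over all phases. Orthogonality of martingale increments gives

$$\mathbb E_0\frac1d\sum_jm_j'^2\le\frac{4\zeta^2(\mathbb En_c+R^4)}d+R\gamma^2.$$

The average of $n_c$ over pairs is $R^5$. So the right side, averaged over phases, is at most $9\cdot10^{-4}$. By Markov's inequality, the event $\mathcal B=\{\frac1d\sum_jm_j'^2>1/4\}$ has average $\mathbb P_0$-probability below $0.004$.

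**Step 5: No policy is good for both signs.** Under $\mathbb P_\sigma$ and given $\mathcal I$, the $\theta_{c,j}$ are independent, with means

$$m_j'+\frac{\sigma\gamma f_j(1-m_j'^2)}{1+\sigma\gamma f_j\delta_j}.$$

Suppose that $\mathcal B$ fails and that the first condition in (13) holds. Then

$$\mathbb E_+[X\mid\mathcal I]-\mathbb E_-[X\mid\mathcal I]=\frac{2\gamma}d\sum_jf_jg_j\frac{1-m_j'^2}{1-\gamma^2\delta_j^2}\ge2\gamma\big(0.8-\tfrac14-5\gamma^2\big)\ge\gamma.$$

One of these two means is therefore at distance at least $\gamma/4$ from $I$. Both conditional variances are at most $1/d$. By Chebyshev's inequality, outside $\mathcal B$,

$$\mathbb P_+(\text{good}\mid\mathcal I)+\mathbb P_-(\text{good}\mid\mathcal I)\le1+\frac{16}{d\gamma^2}=1+O(1/R).$$

Together with Step 4, this shows that the probability of a good policy, averaged over the episodes of all phases, is at most $0.6$. By (12), the expected regret is at least

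$$0.4\,S_0AR^5\cdot\frac w{50}\ \ge\ \frac{(SA)^{2/5}K^{3/5}}C.$$

Since this holds on average over $\theta$, it holds for some fixed $\theta$. ∎
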